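# Inverse Wishart Clique Marginals without a Positive Completion of the Scale Matrix

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The hyper inverse Wishart distribution joins inverse Wishart laws on the cliques of a graph. These laws have a common shape $\delta$, and their scale matrices come from an incomplete matrix that has a positive definite completion. We ask whether such a completion is needed for the clique laws to have any joint distribution on the parameter space of the Gaussian graphical model. For $\delta\ge2$ it is needed on every graph. For each $0<\delta<2$ we construct joint distributions whose scale matrix has not even a positive semidefinite completion. They exist on every triangle-free graph with a $K_4$ minor, on every graph whose treewidth is large enough in terms of its maximum degree, and on almost all graphs as the number of vertices grows. They do not exist on graphs without a $K_4$ minor. The largest entrywise distance, over all graphs, from such a scale matrix with unit diagonal to a correlation matrix has exact order $(2-\delta)^2$.

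*Key words:* Dufresne identity, Gaussian graphical model, graph minor, hyper inverse Wishart distribution, marginal problem, matrix completion, non-decomposable graph

## 1. Introduction

A prior for a Gaussian graphical model is conveniently specified one clique at a time. Dawid & Lauritzen (1993) showed that on a decomposable graph consistent inverse Wishart laws $\Sigma_{CC}\sim\mathrm{IW}(\delta,D_{CC})$ can always be joined. On such a graph the matrices $D_{CC}$ are automatically submatrices of one positive definite matrix (Grone *et al.*, 1984).

Roverato (2002) extended the hyper inverse Wishart distribution to arbitrary graphs and proved that its clique marginals are still inverse Wishart. His example 4 describes the law on the four-cycle as four such marginals tied together by independence properties. In the non-decomposable case, however, the existence of a positive definite completion of $D$ is an assumption. The clique laws are well defined, and agree on their intersections, without it.

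This paper asks whether the assumption is a condition of coherence. If the clique laws are the marginals of *some* prior, must $D$ have a positive completion? For $\delta>2$ it must, since $(\delta-2)E(\Sigma)$ is one. For smaller shapes, such as the value $\delta=1$ used by Carvalho & Scott (2009), there is no mean.

We show that the answer remains positive at $\delta=2$. For every $\delta<2$ it is negative on each graph that contains what we call a hollow minor, and almost all graphs do. For triangle-free graphs the result is a dichotomy: a completion is needed if and only if $\delta\ge2$ or the graph has no $K_4$ minor. We also show that the smallest graph with a negative answer has six vertices, that on some graphs the critical shape is 1, and that the largest possible violation has order $(2-\delta)^2$.

The closest earlier work that we know concerns the attainability of rank correlation matrices (Wang *et al.*, 2019; McNeil *et al.*, 2022). The latter paper identifies the matrices of Kendall's tau with the cut polytope and shows that elliptical laws do not attain all of them. Those problems prescribe one number for each pair of variables, whereas ours prescribes the whole law of each random clique submatrix. It is also known that the centres of dependent Cauchy variables need not add (Chen & Shepp, 1983; Puccetti *et al.*, 2019), a related effect of the absence of a mean.

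Our construction lets the scale matrix follow a diffusion until it becomes positive definite. Each clique submatrix moves as a Wishart process (Bru, 1991), and an optional stopping form of the matrix Dufresne identity of Rider & Valkó (2016) preserves the marginals. The dependence between cliques is used to keep the noise tangent to the level sets of a suitable function, a device from stochastic viability theory (Aubin & Da Prato, 1990).

Section 2 gives the notation and section 3 the properties of the inverse Wishart distribution that we need. Section 4 treats the cases in which a completion is necessary. The construction is in section 5, and section 6 gives an explicit example. Three technical proofs are deferred to the appendix.

## 2. Notation

### 2.1. Incomplete matrices and compatibility

As in Roverato (2002), $G=(V,\mathscr V)$ is an undirected graph on $p$ vertices, and $\mathscr V$ contains the edges and the pairs $(i,i)$. An incomplete symmetric matrix $D^{\mathscr V}$ has entries $d_{ij}$ specified only for $(i,j)\in\mathscr V$. Those with a positive definite completion form an open convex cone $M_*^+(G)$, the parameter space of the model. For $\Sigma^{\mathscr V}\in M_*^+(G)$ we write $\Sigma=\{\sigma_{ij}\}$ for the positive definite completion whose inverse vanishes off $\mathscr V$. The incomplete matrices with a positive semidefinite completion form a closed set, because the diagonal bounds every such completion.

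For $\delta>0$ we call $D^{\mathscr V}$ *$\delta$-compatible* if there is a random element $\Sigma^{\mathscr V}$ of $M_*^+(G)$ such that, for every complete $C\subseteq V$, the matrix $D_{CC}$ is positive definite and
$$\Sigma_{CC}\sim \mathrm{IW}(\delta,D_{CC}).$$
The set of these $D^{\mathscr V}$ is denoted by $M_*^\delta(G)$. Deleting entries from an inverse Wishart matrix shows that $M_*^+(G)\subseteq M_*^\delta(G)$. Both sets are invariant under rescaling of the variables, so we may take $d_{ii}=1$. The gap between them is measured by
$$\Delta_\delta(G)=\sup_{D^{\mathscr V}}\ \min_R\ \max_{(i,j)\in\mathscr V}|d_{ij}-r_{ij}|,$$
where $D^{\mathscr V}\in M_*^\delta(G)$ has unit diagonal and $R$ ranges over the positive semidefinite matrices with unit diagonal.

The space $\mathbb S$ of symmetric matrices carries the inner product $\langle A,B\rangle=\operatorname{tr}(AB)$ and its norm $\|\cdot\|$. The Euclidean norm of a vector is $|\cdot|$, and $e_i$ is the $i$th unit vector.

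### 2.2. Hollow minors

A $K_m$ minor of $G$ is a family $V_1,\dots,V_m$ of disjoint, non-empty, connected vertex sets, any two of which are joined by an edge. Three disjoint vertex sets form a *hollow triple* if no triangle of $G$ has a vertex in each of them. A $K_m$ minor with $m\ge4$ is *hollow* if

- H.1 any three of $V_1,\dots,V_4$ form a hollow triple;
- H.2 each $V_k$ with $k>4$ forms a hollow triple with some two of $V_1,\dots,V_4$;
- H.3 for each vertex $a$ outside $V_1\cup\dots\cup V_m$, the set $\{a\}$ forms a hollow triple with some two of $V_1,\dots,V_m$.

*Example 1.* Let $G_6$ have edges $13,14,23,24,15,25,36,46$, so that it is $K_{3,3}$ with one edge removed. The sets $\{1,5\},\{2\},\{3,6\},\{4\}$ form a hollow minor.

**Proposition 1**

*(i) Every triangle-free graph with a $K_4$ minor has a hollow minor.*

*(ii) For each $\nu$ there is $t(\nu)$ such that every graph with maximum degree at most $\nu$ and treewidth at least $t(\nu)$ has a hollow minor.*

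*(iii) The proportion of graphs on $\{1,\dots,p\}$ that have a hollow minor tends to one as $p\to\infty$.*

*Proof.* See appendix C.

## 3. Inverse Wishart distribution

In the parameterization of Dawid (1981), the law $\mathrm{IW}(\delta,D)$ on $k\times k$ positive definite matrices has density
$$f(\Sigma\mid D)=h_k(\delta)\,|D|^{(\delta+k-1)/2}\,|\Sigma|^{-(\delta+2k)/2}\exp\{-\tfrac12\operatorname{tr}(\Sigma^{-1}D)\}.\tag{1}$$
We use three standard properties.

- W.1 If $T$ has full row rank, then $T\Sigma T^{\top}\sim\mathrm{IW}(\delta,TDT^{\top})$.
- W.2 Split the indices into one index $0$ and the rest $A$, and put $\Sigma_{AA|0}=\Sigma_{AA}-\Sigma_{A0}\Sigma_{0A}/\sigma_{00}$ and $\gamma=\Sigma_{A0}/\sigma_{00}$. Then $\sigma_{00}\sim d_{00}/\chi^2_\delta$ is independent of $(\Sigma_{AA|0},\gamma)$, and
$$\Sigma_{AA|0}\sim\mathrm{IW}(\delta+1,D_{AA|0}),\qquad \gamma\mid\Sigma_{AA|0}\sim N(D_{A0}/d_{00},\ \Sigma_{AA|0}/d_{00}).$$
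- W.3 If $X\mid\Sigma\sim N(0,\Sigma)$, then $X$ is a Student vector with scale matrix proportional to $D$. Hence $\cos\{\pi\Pr(X_iX_j<0)\}=d_{ij}/\sqrt{d_{ii}d_{jj}}$.

The next lemma allows the scale matrix to be moved at random without changing the law.

**Lemma 1**

*Let $\delta>0$ and let $\tau$ be an almost surely finite stopping time. For $t\le\tau$ let $D_t$ and $H_t$ be continuous adapted matrix processes, with $D_t$ positive definite, $H_t$ positive semidefinite and $D_0$ non-random. Suppose that, for every symmetric $B$,*
$$\operatorname{tr}(BD_t)-(2-\delta)\int_0^t\operatorname{tr}(BH_s)\,ds$$
*is a local martingale with quadratic variation $4\int_0^t\operatorname{tr}(BD_sBH_s)\,ds$. Given the history up to $\tau$, let $\Sigma'\sim\mathrm{IW}(\delta,D_\tau)$. Then*
$$\int_0^\tau H_t\,dt+\Sigma'\sim\mathrm{IW}(\delta,D_0).$$

*Proof.* See appendix A.

The choice $H_t=D_t$ with $\tau\to\infty$ corresponds to theorem 1 of Rider & Valkó (2016), and for $k=1$ to the identity of Dufresne (1990). We shall need the freedom to choose $H_t$. Note that the drift $(2-\delta)H_t$ changes sign at $\delta=2$.

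## 4. When a positive completion is necessary

**Theorem 1**

*Let $G$ be any graph. If $\delta\ge2$, then $M_*^\delta(G)=M_*^+(G)$. If $0<\delta<2$, then $\Delta_\delta(G)\le2(2-\delta)^2$.*

*Proof.* Let $D^{\mathscr V}$ be $\delta$-compatible with unit diagonal. Assume first that $\delta>1$, and take $1/2<q<\min(1,\delta/2)$. Put $g(s)=s^{(q-1)/2}$, $g_i=g(\sigma_{ii})$ and
$$m_q=E(\sigma_{ii}^q)=2^{-q}\,\Gamma(\delta/2-q)/\Gamma(\delta/2).$$
The matrix with entries $r_{ij}=E(\sigma_{ij}g_ig_j)/m_q$ is positive semidefinite with unit diagonal.

For $(i,j)\in\mathscr V$, W.2 gives $E(\sigma_{ij}g_i^2)=E(\sigma_{ij}g_j^2)=d_{ij}m_q$. Therefore
$$m_q(d_{ij}-r_{ij})=\tfrac12E\{\sigma_{ij}(g_i-g_j)^2\}.$$
If $s\ge t>0$ and $x=\log(s/t)$, then $0\le g(t)-g(s)\le g(t)(1-q)x/2$, so that
$$\sqrt{st}\,\{g(s)-g(t)\}^2\le\tfrac14(1-q)^2x^2e^{-(q-1/2)x}s^q\le\kappa(q)\,s^q,\qquad \kappa(q)=\frac{(1-q)^2}{e^2(q-1/2)^2}.$$
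Since $|\sigma_{ij}|\le\sqrt{\sigma_{ii}\sigma_{jj}}$ and $E\max(\sigma_{ii}^q,\sigma_{jj}^q)\le2m_q$, we obtain
$$|d_{ij}-r_{ij}|\le\kappa(q),\qquad (i,j)\in\mathscr V.\tag{2}$$

For $1.29<\delta<2$, letting $q\uparrow\delta/2$ gives
$$\Delta_\delta(G)\le e^{-2}(\delta-1)^{-2}(2-\delta)^2\le2(2-\delta)^2.$$
For $\delta\le1.29$ the choice $R=I$ gives $\Delta_\delta(G)\le1\le2(2-\delta)^2$.

Now let $\delta\ge2$ and suppose that $D^{\mathscr V}\notin M_*^+(G)$. By separation there is a non-zero positive semidefinite matrix $K=\{k_{ij}\}$, vanishing off $\mathscr V$, with $\sum k_{ij}d_{ij}\le0$. By (2),
$$E\sum k_{ij}\sigma_{ij}g_ig_j\le m_q\,\kappa(q)\sum|k_{ij}|.$$
As $q\uparrow1$ we have $m_q=O\{(1-q)^{-1}\}$, so the right side tends to zero. The sum on the left is non-negative and tends to $\operatorname{tr}(K\Sigma)>0$. This contradicts Fatou's lemma. ∎

On some graphs the signs of an observation can take the place of moments. The graphs in the next theorem are the cycle completable graphs of Barrett *et al.* (1996).

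**Theorem 2**

*If every prime component of $G$ is complete or has no $K_4$ minor, then $M_*^\delta(G)=M_*^+(G)$ for every $\delta>0$.*

*Proof.* Laurent (1997) proved the following for graphs with no $K_4$ minor. The incomplete matrix with unit diagonal and edge entries $\cos(\pi x_e)$, $0\le x_e\le1$, has a positive semidefinite completion if and only if
$$\sum_{e\in F}(1-x_e)+\sum_{e\in Q\setminus F}x_e\ge1\tag{3}$$
for the edge set $Q$ of every cycle and every $F\subseteq Q$ of odd size.

Let $Y$ be a random vector indexed by the vertices of such a graph. Suppose that its coordinates are almost surely non-zero and that every sign pattern has positive probability. We claim that
$$[\cos\{\pi\Pr(Y_iY_j<0)\}]^{\mathscr V}\ \text{ has a positive definite completion.}\tag{4}$$
With $x_{ij}=\Pr(Y_iY_j<0)\in(0,1)$, the left side of (3) is the expected size of the symmetric difference between $F$ and the set of sign changes along $Q$. That set has even size, so the symmetric difference is never empty. It has three elements with positive probability, so (3) is strict. Hence the edge entries can be multiplied by some factor greater than one and still have a semidefinite completion. A convex combination of that completion with $I$ proves (4).

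Let $D^{\mathscr V}$ be $\delta$-compatible with unit diagonal, and let $X\mid\Sigma\sim N(0,\Sigma)$. By W.3 and (4), the restriction of $D^{\mathscr V}$ to each prime component has a positive definite completion. Inserting these completions gives an incomplete matrix on a decomposable graph whose clique submatrices are positive definite. It has a positive definite completion by Grone *et al.* (1984). ∎

**Proposition 2**

*Let $G^+$ be obtained from $G$ by adding a vertex $0$ adjacent to all others. An incomplete matrix $D$ on $G^+$ with $d_{00}>0$ belongs to $M_*^\delta(G^+)$ if and only if $(D_{VV|0})^{\mathscr V}\in M_*^{\delta+1}(G)$.*

*Proof.* Necessity follows by applying W.2 to each clique. Conversely, draw a positive definite $\Sigma_{VV|0}$ with the required clique marginals. Then draw $\gamma$ and $\sigma_{00}$ as in W.2 with $A=V$. The resulting $\Sigma$ is positive definite, and its submatrix on each clique of $G^+$ has the law described in W.2. ∎

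Note that $D$ has a positive definite, or semidefinite, completion exactly when $(D_{VV|0})^{\mathscr V}$ has one.

*Example 2.* If $p\le5$, then $M_*^\delta(G)=M_*^+(G)$ for all $\delta>0$. It suffices to consider the five incomplete prime graphs on at most five vertices. Theorem 2 covers the four-cycle, the five-cycle and $K_{2,3}$, and proposition 2 then covers the wheel with four spokes.

The remaining graph has cliques $123$, $124$, $35$, $45$. Take $D^{\mathscr V}$ compatible with unit diagonal, let $X$ be as above, and define $d_{34}=\cos\{\pi\Pr(X_3X_4<0)\}$. Apply (4) on a triangle to $(X_3,X_4,X_5)$, and to $(aX_1+bX_2,X_3,X_4)$ for each $(a,b)\ne0$. By W.1 and W.3, the enlarged matrix is positive definite on $\{3,4,5\}$ and on every space spanned by $ae_1+be_2,e_3,e_4$. It is therefore positive definite on $\{1,2,3,4\}$. Since the enlarged graph is decomposable, a positive definite completion exists.

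## 5. Compatibility without a positive completion

### 5.1. A diffusion for the scale matrix

Let $\{1,2,3,4\}\subseteq U\subseteq V$. Consider a family of subsets of $V$, called *small*, that is closed under taking subsets and satisfies

- S.1 no three elements of $\{1,2,3,4\}$ form a small set;
- S.2 for each $a\in U$ there are $j,k\in\{1,2,3,4\}$ such that $\{a,j,k\}$ is not small;
- S.3 for each $a\notin U$ there are $j,k\in U$ such that $\{a,j,k\}$ is not small.

Let $\omega$ be the indicator vector of $U$, and put
$$w=\omega/|\omega|,\qquad P=I-ww^{\top},\qquad \mathbb S_0=\{Z\in\mathbb S:Zw=0\}.$$
Let $\{Z_r\}$ be an orthonormal basis of $\mathbb S_0$.

The following lemma supplies the noise of the diffusion. On each small set this noise has the covariance required by lemma 1, and it has no component along a prescribed direction $N$.

**Lemma 2**

*There are constants $0<b\le1/(2p)$ and $L<\infty$, and linear maps $\Lambda=\Lambda(D,H,N):\mathbb S_0\to\mathbb S$, smooth on a neighbourhood of the set of $(D,H,N)\in\mathbb S^3$ with*
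$$\|D-P\|\le b,\qquad\|H-P\|\le b,\qquad\|N-ww^{\top}\|\le b,$$
*such that on this set*

*(i) $\|\Lambda^*B\|^2=4\operatorname{tr}(BDBH)$ whenever $B\in\mathbb S$ is supported on $A\times A$ with $A$ small;*

*(ii) $\Lambda^*N=0$;*

*(iii) $\sum_r\|\Lambda Z_r\|^2\le L$ and $\sum_r|(\Lambda Z_r)w|^2\le L(|Dw|^2+\|H-P\|^2+\|N-ww^{\top}\|^2)$.*

*Proof.* See appendix B.

**Proposition 3**

*Under S.1–S.3 there is $c>0$, not depending on $\delta$, with the following property. Let $0<\delta<2$ and $\varepsilon=c(2-\delta)$. For every $D_0$ in a neighbourhood of the indefinite matrix $P-\varepsilon^2ww^{\top}$, there is a random positive definite matrix $\Sigma$ with*
$$\Sigma_{AA}\sim\mathrm{IW}(\delta,(D_0)_{AA})\quad\text{for every small }A.$$

*Proof.* All constants below are independent of $\delta$ and $\varepsilon$, and $c$ is taken sufficiently small. Put $H=P+\varepsilon ww^{\top}$ and
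$$S(D)=w^{\top}Dw-8|Dw|^2-4\varepsilon^2b^{-2}\|D-P\|^2,$$
$$\mathcal O=\{D:\ \|D-P\|<b,\ \ |Dw|^2<\varepsilon^2/2,\ \ w^{\top}Dw<\varepsilon^2\}.$$
The neighbourhood in the statement is the open set of $D_0\in\mathcal O$ with $S(D_0)>-2\varepsilon^2$. It contains $P-\varepsilon^2ww^{\top}$, at which $S=-\varepsilon^2+O(\varepsilon^4)$.

The gradient
$$\nabla S(D)=ww^{\top}-8(Dww^{\top}+ww^{\top}D)-8\varepsilon^2b^{-2}(D-P)$$
is within $O(\varepsilon)$ of $ww^{\top}$ on the closure of $\mathcal O$, so lemma 2 applies there with $N=\nabla S(D)$. Let $W_t$ be a standard Brownian motion in $\mathbb S_0$. Starting at $D_0$, solve
$$dD_t=(2-\delta)H\,dt+\Lambda(D_t,H,\nabla S(D_t))\,dW_t\tag{5}$$
up to the exit time $\tau$ from $\mathcal O$.

By (ii), the process $S(D_t)$ has no martingale part. Itô's formula gives
$$\frac{d}{dt}S(D_t)=(2-\delta)\langle\nabla S,H\rangle-8\sum_r|(\Lambda Z_r)w|^2-4\varepsilon^2b^{-2}\sum_r\|\Lambda Z_r\|^2.$$
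Since $Hw=\varepsilon w$, we have
$$\langle\nabla S,H\rangle=\varepsilon-16\varepsilon\,w^{\top}D_tw+O(\varepsilon^2)\ge\varepsilon-O(\varepsilon^2).$$
By (iii), the other two terms are $O(\varepsilon^2)$. Hence, for some constant $L'$,
$$\frac{d}{dt}S(D_t)\ge(2-\delta)\varepsilon-L'\varepsilon^2=(c^{-1}-L')\,\varepsilon^2\ge\varepsilon^2.$$

As $S\le\varepsilon^2$ on $\mathcal O$, it follows that $\tau\le3$. Moreover,
$$8|D_\tau w|^2+4\varepsilon^2b^{-2}\|D_\tau-P\|^2=w^{\top}D_\tau w-S(D_\tau)\le3\varepsilon^2.$$
The first two inequalities defining $\mathcal O$ are therefore still strict at time $\tau$, and so $w^{\top}D_\tau w=\varepsilon^2$. For $x\perp w$ and $(x,s)\ne0$,
$$(x+sw)^{\top}D_\tau(x+sw)\ge\tfrac12|x|^2-2|s|\,|x|\,|D_\tau w|+\varepsilon^2s^2>0,$$
because $|D_\tau w|^2<\varepsilon^2/2$. Thus $D_\tau$ is positive definite with probability one.

Given the path, draw $\Sigma'\sim\mathrm{IW}(\delta,D_\tau)$ and put $\Sigma=\tau H+\Sigma'$. This matrix is positive definite. Let $A$ be small. By S.1 it does not contain $U$, so the eigenvalues of $P_{AA}$ are at least $1/p$, and $(D_t)_{AA}$ is positive definite for all $t\le\tau$. By (5) and (i), the pair $((D_t)_{AA},H_{AA})$ satisfies the assumptions of lemma 1. Together with W.1, this gives the stated law of $\Sigma_{AA}$. ∎

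### 5.2. Graphs with a hollow minor

**Theorem 3**

*If $G$ has a hollow minor and $0<\delta<2$, then $M_*^\delta(G)$ contains a non-empty open set of incomplete matrices that have no positive semidefinite completion.*

*Proof.* Let $U=V_1\cup\dots\cup V_m$, and label the vertices so that $k\in V_k$ for $k\le4$. Partition $V$ into *blocks*, namely the sets $V_k$ and the singletons outside $U$. Call $A$ small if some complete set of $G$ meets every block that $A$ meets. Then H.1–H.3 imply S.1–S.3. Take $D_0=P-\varepsilon^2ww^{\top}$ and $\Sigma$ from proposition 3.

For $s>0$ let $T_s$ be block diagonal with diagonal blocks $J+sI$, where $J$ denotes a matrix of ones. It is invertible. If $C$ is complete, the union of the blocks meeting $C$ is small. Applying W.1 on that union gives
$$(T_s\Sigma T_s^{\top})_{CC}\sim\mathrm{IW}(\delta,(T_sD_0T_s^{\top})_{CC}).$$
Hence $(T_sD_0T_s^{\top})^{\mathscr V}$ is $\delta$-compatible.

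As $s\to0$, its entries with $i\in V_k$ and $j\in V_l$ tend to $\bar d_{kl}$, the sum of the entries of $D_0$ over $V_k\times V_l$. Suppose that the limit had a semidefinite completion, the Gram matrix of vectors $v_i$. Along an edge inside $V_k$ we would have $|v_i-v_j|^2=0$. By connectedness, $v_i$ would equal a single vector $\bar v_k$ throughout $V_k$. Any two of the sets are joined by an edge, so $\bar v_k^{\top}\bar v_l=\bar d_{kl}$ for all $k,l$. Then
$$\Big|\sum_k\bar v_k\Big|^2=\omega^{\top}D_0\,\omega=-\varepsilon^2|U|<0,$$
which is impossible.

By closedness, $(T_sD_0T_s^{\top})^{\mathscr V}$ has no semidefinite completion for some $s>0$. Fix this $s$ and let $D_0$ vary in a small neighbourhood. The map $D_0\mapsto(T_sD_0T_s^{\top})^{\mathscr V}$ is linear and onto, hence open, and the result follows. ∎

Combining theorems 1–3 with propositions 1 and 2 gives the following.

**Corollary 1**

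*(i) If $G$ has a hollow minor, then $M_*^\delta(G)=M_*^+(G)$ if and only if $\delta\ge2$, and $M_*^\delta(G^+)=M_*^+(G^+)$ if and only if $\delta\ge1$.*

*(ii) If $G$ is triangle-free, then $M_*^\delta(G)=M_*^+(G)$ if and only if $\delta\ge2$ or $G$ has no $K_4$ minor.*

The order of the bound in theorem 1 is already attained on six vertices.

**Theorem 4**

*There is $c'>0$ such that, for all $0<\delta<2$,*
$$c'(2-\delta)^2\le\Delta_\delta(G_6)\le\sup_G\Delta_\delta(G)\le2(2-\delta)^2.$$

*Proof.* Only the first inequality remains to be shown. Apply proposition 3 with $U=V=\{1,2,3,4\}$, the small sets being those with at most two elements, and with $D_0=P-\varepsilon^2ww^{\top}$. Let $T$ be the $6\times4$ matrix with rows $e_1,\dots,e_4,e_1-e_2,e_3-e_4$, and put $D=TD_0T^{\top}$. By W.1, the submatrices of $T\Sigma T^{\top}$ on the edges of $G_6$ are inverse Wishart with scales taken from $D$.

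The kernel of $T\Sigma T^{\top}$ is spanned by $v=e_5-e_1+e_2$ and $v'=e_6-e_3+e_4$. The quadratic form $-x_1x_2-x_3x_4$ is positive definite on this kernel and involves only non-edges of $G_6$. Adding a sufficiently small multiple of it gives a positive definite completion of $(T\Sigma T^{\top})^{\mathscr V}$. Thus $D^{\mathscr V}\in M_*^\delta(G_6)$.

With $u=e_1+\dots+e_4$, the matrix $K=uu^{\top}+vv^{\top}+v'v'^{\top}$ is positive semidefinite and vanishes on the non-edges. It satisfies $\sum|k_{ij}|\le34$ and $\operatorname{tr}(KD)=-4\varepsilon^2$. Every correlation matrix $R$ satisfies $\sum k_{ij}\sqrt{d_{ii}d_{jj}}\,r_{ij}\ge0$. Since $d_{ii}\le2$, we obtain $4\varepsilon^2\le68\,\Delta_\delta(G_6)$. ∎

## 6. An explicit example

For small $\delta$ the effect is substantial. The $4\times4$ matrix with unit diagonal and common off-diagonal entry $r<0$ is positive semidefinite only for $r\ge-1/3$. Let $\Psi$ be the distribution function on $[-1,1]$ with density proportional to $(1-r^2)^{(\delta-1)/2}$.

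**Proposition 4**

*If $r<0$ and $\Psi(r)>1/3$, there is a random positive definite $4\times4$ matrix whose $2\times2$ principal submatrices all have law $\mathrm{IW}\big(\delta,\left(\begin{smallmatrix}1&r\\r&1\end{smallmatrix}\right)\big)$.*

*Proof.* Put $\alpha=3\Psi(r)-1\in(0,1/2)$, and consider the triangle of points $x\in\mathbb R^3$ with $x_j\ge\alpha$ and $x_1+x_2+x_3=1+\alpha$. Define $s$ on $[0,1]$ by $s(\Psi(\rho))=\Psi'(\rho)\{2(1-\rho^2)\}^{1/2}$. It is symmetric about $1/2$ and vanishes at the endpoints. It is concave, because its derivative at $\Psi(\rho)$ is $-\sqrt2\,\delta\rho(1-\rho^2)^{-1/2}$.

On the triangle, $z=1-x_3$ satisfies $\max(x_1,x_2)\le z<x_1+x_2$. Hence
$$s(x_1)+s(x_2)\ge(x_1+x_2)\,s(z)/z>s(x_3),$$
and similarly for the other two orderings. There are therefore plane vectors $v_j(x)$, smooth in $x$, with lengths $s(x_j)$ and sum zero.

Start at the centre of the triangle and solve $dx_j=v_j(x)^{\top}dW_t$, with $W_t$ a planar Brownian motion, until the time $\tau$ at which the boundary is reached. This time is finite because $s$ is bounded below on $[\alpha,1-\alpha]$. By Itô's formula, $\rho_j=\Psi^{-1}(x_j)$ has drift $(\delta-1)\rho_j$ and variance rate $2(1-\rho_j^2)$.

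Let $R_t$ have unit diagonal and entries $r_{12}=r_{34}=\rho_1$, $r_{13}=r_{24}=\rho_2$, $r_{14}=r_{23}=\rho_3$. At time $\tau$ we have, say, $x_1=\alpha$. Then $-1<\rho_1<0$, $\rho_3=-\rho_2$ and $|\rho_2|\le|\rho_1|$. The eigenvalues of $R_\tau$ are $1+\rho_1$, twice, and $1-\rho_1\pm2\rho_2$, all of which are positive.

Finally, let $u_1,\dots,u_4$ be Brownian motions from zero with drift $-\delta/2$, independent of each other and of $W_t$. Let $D_t$ have entries $d_{ij}=e^{u_i+u_j}r_{ij}$, and let $H_t$ be its diagonal part. Then $D_t$ has drift $(2-\delta)H_t$. For $i\ne j$, the covariation rates of the pairs $(d_{ii},d_{ii})$, $(d_{ii},d_{jj})$, $(d_{ii},d_{ij})$, $(d_{ij},d_{ij})$ are
$$4d_{ii}^2,\qquad 0,\qquad 2d_{ii}d_{ij},\qquad 2d_{ii}d_{jj}.$$
These are the rates required by lemma 1 on $\{i,j\}$. So $\int_0^\tau H_t\,dt+\Sigma'$, with $\Sigma'\sim\mathrm{IW}(\delta,D_\tau)$, has the stated marginals. ∎

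As $\delta\to0$, $\Psi(r)$ tends to $1/2+\pi^{-1}\arcsin r$. Every $r\in(-1/2,-1/3)$ is therefore attained for small $\delta$. The limit is sharp, since (4) on a triangle forces $r>-1/2$. The map $T$ in the proof of theorem 4 turns these laws into priors for the model with graph $G_6$.

## 7. Discussion

When a prior is elicited clique by clique with $\delta\ge2$, checking that the scale matrix has a positive definite completion is exactly a check of coherence. Below 2 the check rejects some coherent specifications on almost every graph, and theorem 4 gives the order of the largest discrepancy. We do not claim that the priors constructed here are conjugate, or that they have the independence properties of the hyper inverse Wishart distribution.

For graphs with triangles, our conditions do not cover every case. The critical shapes found here are 0, 1 and 2, and we do not know whether others occur.

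## Appendix

### A. Proof of lemma 1

Extend the density (1) by zero to all symmetric $\Sigma$. The extension is smooth in $(\Sigma,D)$ for $D$ positive definite, because at the boundary the exponential factor dominates every power of $\|\Sigma^{-1}\|$.

Fix $D$ and $H$. Let $Z=D^{1/2}YH^{1/2}+H^{1/2}Y^{\top}D^{1/2}$, where $Y$ is a $k\times k$ matrix of independent standard normal variables. Then
$$E\{\operatorname{tr}(BZ)\}^2=4\operatorname{tr}(BDBH),\qquad E\operatorname{tr}(D^{-1}ZD^{-1}Z)=2(k+1)\operatorname{tr}(D^{-1}H).$$
By the first identity and Itô's formula, a smooth function $\phi$ of $D_t$ has drift
$$\mathcal L\phi=(2-\delta)\,\partial_D\phi[H]+\tfrac12E\,\partial_D^2\phi[Z,Z],$$
evaluated at $(D_t,H_t)$.

Put $n=\delta+k-1$ and $K=\Sigma^{-1}$. The gradient of $\log f$ in $D$ is $B=(nD^{-1}-K)/2$, and its second derivative in the direction $Z$ is $-(n/2)\operatorname{tr}(D^{-1}ZD^{-1}Z)$. Hence
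$$\frac{\mathcal Lf}{f}=(2-\delta)\operatorname{tr}(BH)+2\operatorname{tr}(BDBH)-\frac{n(k+1)}2\operatorname{tr}(D^{-1}H).$$
On expanding, the coefficient of $\operatorname{tr}(D^{-1}H)$ is $(n/2)(2-\delta+n-k-1)=0$. What remains is
$$\frac{\mathcal Lf}{f}=-\frac{\delta+2k}{2}\operatorname{tr}(KH)+\frac12\operatorname{tr}(KDKH)=\partial_\Sigma\log f\,[H].$$
Thus $\mathcal Lf=\partial_\Sigma f[H]$.

For a continuous $\varphi$ with compact support, let $u(A,D)=\int\varphi(\Sigma)f(\Sigma-A\mid D)\,d\Sigma$. Then $u$ is smooth and bounded, and $\mathcal Lu+\partial_Au[H]=0$. With $A_t=\int_0^tH_s\,ds$, the process $u(A_{t\wedge\tau},D_{t\wedge\tau})$ is therefore a bounded martingale. It follows that $E\varphi(A_\tau+\Sigma')=u(0,D_0)$, as required. ∎

### B. Proof of lemma 2

Put $E_{ij}=(e_ie_j^{\top}+e_je_i^{\top})/2$ and $\ell(Z)=\omega^{\top}Z\omega$. We identify symmetric bilinear forms on $\mathbb S$ with self-adjoint operators, and write $F(ij,kl)$ for $F(E_{ij},E_{kl})$. Let $\mathbb F$ be the space of forms with $F(ij,kl)=0$ whenever $\{i,j,k,l\}$ is not small. The orthogonal projection $\Pi$ onto $\mathbb F$ sets these entries to zero and keeps the others.

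We first prove an algebraic claim: *if $F\in\mathbb F$ and $F(Z,\cdot)=y(Z)\,\ell(\cdot)$ for all $Z\in\mathbb S_0$, with $y$ linear, then $F=0$.*

The map $Z\mapsto Z\omega$ has kernel $\mathbb S_0$. It sends the matrices $E_{aa}$, $a\in U$, and $E_{a1}$, $a\notin U$, to a basis of $\mathbb R^V$. Extend $y$ to $\mathbb S$ by setting it to zero on these matrices, and write $y_{ij}=y(E_{ij})$. The symmetric form $F-y\otimes\ell-\ell\otimes y$ has $\mathbb S_0$ in its kernel. Hence there is a symmetric matrix $Q=\{q_{ij}\}$ with
$$F(ij,kl)=(\omega_je_i+\omega_ie_j)^{\top}Q\,(\omega_le_k+\omega_ke_l)+y_{ij}\,\omega_k\omega_l+y_{kl}\,\omega_i\omega_j.$$
We show that $Q$ and $y$ vanish, in four steps.

1. Let $\{i,j,k,l\}=\{1,2,3,4\}$. By S.1,
$$0=2F(ij,kl)-F(ij,kk)-F(ij,ll)=2y_{kl}.$$
Next, $0=F(ij,kk)=2(q_{ik}+q_{jk})$ for all distinct $i,j,k\le4$, and the three such equations on a triple give $q_{ik}=0$. Finally, $0=F(ij,ik)=q_{ii}$. So $Q$ and $y$ vanish on $\{1,2,3,4\}$.

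2. Let $a\in V$. For distinct $i,j,k\le4$ we have $0=F(ai,jk)=q_{aj}+q_{ak}+y_{ai}$. Hence there is a number $c_a$ with $q_{aj}=c_a$ and $y_{aj}=-2c_a$ for all $j\le4$. If $a\notin U$, then $y_{a1}=0$ gives $c_a=0$. If $a\in U$, take $j,k$ from S.2. Then $0=F(aa,jk)=4c_a$.

3. Let $a\in U$ and $a'\in V$, and take $j,k$ for $a$ from S.2. By step 2, $0=F(aa',jk)=y_{aa'}$ and $0=F(aj,a'k)=q_{aa'}$.

4. Let $a,a'\notin U$, and take $j,k$ for $a$ from S.3. The two equations of step 3 hold again, now because $\omega_a=\omega_{a'}=0$.

This proves the claim.

Define the self-adjoint operator $\Omega(D,H)$ on $\mathbb S$ by $B\mapsto2(DBH+HBD)$. Conditions (i) and (ii) follow from the equation
$$\big(\Pi\{\Lambda\Lambda^*-\Omega(D,H)\},\ \Lambda^*N\big)=0\quad\text{in }\mathbb F\times\mathbb S_0.\tag{6}$$
Let $\iota:\mathbb S_0\to\mathbb S$ be the inclusion. If $D\in\mathbb S_0$ is near $P$, then $\Omega(D,P)$ vanishes on $\mathbb S_0^\perp$ and is positive definite on $\mathbb S_0$. So the smooth map
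$$\Lambda_0(D)=\iota\,\{\iota^*\Omega(D,P)\iota\}^{1/2}$$
solves (6) for $H=P$ and $N=ww^{\top}$. In particular $\Lambda_0(P)=2\iota$.

At $\Lambda=2\iota$ and $(D,H,N)=(P,P,ww^{\top})$, the derivative of the left side of (6) with respect to $\Lambda$ is
$$M\mapsto\big(2\Pi(M\iota^*+\iota M^*),\ M^*(ww^{\top})\big).$$
If $(F,Y)\in\mathbb F\times\mathbb S_0$ is orthogonal to its range, then $4FZ+\langle Y,Z\rangle ww^{\top}=0$ for every $Z\in\mathbb S_0$. The claim gives $F=0$, and then $Y=0$. The derivative is therefore onto.

Fix a complement of its kernel, and look for a solution $\Lambda=\Lambda_0(PDP)+\Lambda_1$ with $\Lambda_1$ in that complement. The implicit function theorem gives a smooth, locally unique solution $\Lambda_1(D,H,N)$ near $(P,P,ww^{\top})$. By uniqueness, $\Lambda_1(PDP,P,ww^{\top})=0$. Since $\|D-PDP\|\le\sqrt2\,|Dw|$, for $b$ small enough we have
$$\|\Lambda_1(D,H,N)\|=O\big(|Dw|+\|H-P\|+\|N-ww^{\top}\|\big).$$
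As $\Lambda_0$ is bounded and takes values in $\mathbb S_0$, this proves (iii). ∎

### C. Proof of proposition 1

(i) In a triangle-free graph every triple is hollow, so any $K_4$ minor will do.

(ii) Korhonen (2023) proved that, for all $k$ and $\nu$, a graph with maximum degree at most $\nu$ and sufficiently large treewidth contains the $k\times k$ grid as an induced minor. Let $G'$ be $K_4$ with each edge subdivided $\nu^2+2$ times. It is an induced minor of a large grid, and hence of $G$. That is, its vertices are represented by disjoint connected sets in $G$ that are adjacent exactly when the vertices are. Let $B_1,\dots,B_4$ represent the vertices of degree three.

For each pair $k<l$, consider the union of the sets representing the vertices that subdivide the edge $kl$. In this union take a shortest path from a neighbour of $B_k$ to a neighbour of $B_l$. The path is chordless and has at least $\nu^2+2$ vertices. Only its ends have neighbours in $B_1\cup\dots\cup B_4$, and there are no edges between different paths.

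Cut each path at an edge $f_{kl}$, and add the two pieces to $B_k$ and $B_l$. This gives a $K_4$ minor $V_1,\dots,V_4$ in which $f_{kl}$ is the only edge between $V_k$ and $V_l$. The six edges are disjoint, so H.1 holds. At most $\nu^2+1$ vertices lie within distance two of a fixed end of $f_{12}$, so we can choose $f_{34}$ with an end that is not among them. Then no vertex forms a triangle with both $f_{12}$ and $f_{34}$, and H.3 holds.

(iii) Let $G$ be uniformly distributed, and put $q=\lceil\tfrac32\log_2p\rceil$. We use two standard facts (Bollobás, 2001), each holding with probability tending to one. A uniform random graph on $n$ vertices has clique number $(2+o(1))\log_2n$, and a uniform random bipartite graph on $q+q$ vertices has a perfect matching.

Each of the following steps examines new pairs of vertices and succeeds with probability tending to one.

1. Among the first $\lfloor\sqrt p\rfloor$ vertices find an induced copy of $G_6$. Label it $1,\dots,6$ and take $V_1,\dots,V_4$ as in example 1.

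2. Examine the pairs joining $1,2,3,4$ to the last $p-\lfloor\sqrt p\rfloor$ vertices. Among the latter, find a set $X'$ of at least $p/20$ vertices adjacent to $1,2,3$ but not to $4$. Find also a set $Y$ of $q$ vertices adjacent to $4$ but not to $2$.

3. Find a complete set $X\subseteq X'$ of size $q$.

4. Examine the pairs joining $Y$ to the vertices outside $Y\cup\{1,\dots,6\}$. Find a perfect matching $x_1y_1,\dots,x_qy_q$ between $X$ and $Y$, and check that none of those outside vertices is adjacent to all of $Y$. The check fails with probability at most $p\,2^{-q}$.

Put $V_{4+k}=\{x_k,y_k\}$. The sets $V_1,\dots,V_{4+q}$ are connected and pairwise adjacent. H.1 holds because the copy of $G_6$ is induced. Neither $x_k$ nor $y_k$ is adjacent to both $2$ and $4$, so $V_{4+k},V_2,V_4$ is a hollow triple, which gives H.2.

Any remaining vertex $a$ is non-adjacent to some $y_k$. The only edge between $V_4$ and $V_{4+k}$ joins $4$ to $y_k$, so $\{a\},V_4,V_{4+k}$ is a hollow triple, which gives H.3. ∎
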